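# Feature Hashing Beyond the 1/ε Sparsity Barrier with Indefinite Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse random projection is applied in time proportional to its column sparsity $s$. If sketches are compared by the dot product, error $\epsilon$ requires $s=\Omega(1/\epsilon)$ unless the dimension is nearly as large as for plain feature hashing. We show that this barrier disappears when the dot product is replaced by a fixed *indefinite* bilinear form. The sketch remains linear, and the estimator remains bilinear and unbiased.

For all constants $\eta,\gamma>0$, we construct a scheme with $O(\epsilon^{-\eta})$ correlated hash functions and $k(k/\delta)^\gamma\,\mathrm{poly}(1/\epsilon)$ buckets. With probability $1-\delta$, it preserves all inner products on any given $k$-dimensional subspace. When $k/\delta\ge\exp(\mathrm{poly}(1/\epsilon))$, only $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ hash functions and $k(k/\delta)^\gamma$ buckets are needed. For inner products in dimension a small power of $1/\delta$, we prove that this sparsity is optimal up to roughly a square among schemes built from linear hash functions.

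## 1 Introduction

Feature hashing [WDLSA09] shortens a vector $x\in\mathbb R^n$ by adding each coordinate, with a random sign, into one of $m$ buckets. Sparse Johnson–Lindenstrauss (JL) transforms [KN14] send each coordinate to $s$ buckets, which improves accuracy and takes time $O(s\|x\|_0)$. Both methods have a linear sketch, so updates and merges are easy. Both also estimate inner products bilinearly, so a linear predictor on the original features becomes a linear predictor on the hashed features. We ask how small $s$ can be if these two properties are kept.

### Random Projections

Let $A$ be a random $m\times n$ matrix with $s$ nonzero entries per column, and let $Q$ be a symmetric $m\times m$ matrix. We estimate $\langle x,y\rangle$ by $(Ax)^\top Q(Ay)$. For $X\in\mathbb R^{n\times k}$ with operator norm $\|X\|\le1$, the accuracy requirement is

$$\mathbb P\Big[\big\|(AX)^\top Q\,(AX)-X^\top X\big\|\le\epsilon\Big]\ge1-\delta. \tag{1}$$

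The case $k=1$ is norm preservation, and $k=2$ covers inner products. For general $k$ and $Q=I$, this is the condition for an oblivious subspace embedding.

The choice $Q=I$ is well understood. Sparsity $s=1$ works with $m=O(k^2/(\epsilon^2\delta))$ [NN13a]. For any constant $\gamma>0$, sparsity $O(1/\epsilon)$ works with $m=O(k(k/\delta)^\gamma/\epsilon^2)$ [Coh16]. Heidary [Hei26] recently obtained the optimal dimension with $s=O(\epsilon^{-1}\log(k/\delta))$.

These improvements on $s=1$ all pay a factor of about $1/\epsilon$, as does the refinement of sparse JL in [HKLNS23]. That factor is necessary. For small $\epsilon,\delta$ and large $n$, sparsity below a small constant times $1/\epsilon$ forces $m=\Omega(\epsilon^2k^2)$ [NN14, LL22]. A similar barrier holds for finite point sets [NN13b].

### Connection to Feature Hashing

One way to avoid the factor $1/\epsilon$ is to restrict the input. Let $S_{k,v}$ be the set of matrices $X\in\mathbb R^{n\times k}$ with $\|X\|\le1$ whose rows have Euclidean norm at most $v$. A unit vector lies in $S_{1,v}$ when its $\ell_\infty$-to-$\ell_2$ norm ratio is at most $v$. Taking $v=1$ imposes no restriction on the rows.

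For $k=1$, Freksen, Kamma and Larsen [FKL18] determined the largest admissible $v$ for feature hashing. Jagadeesan [Jag19] determined it for uniform sparse JL at general sparsity. Suppose that $m=\delta^{-\gamma}$ for a small constant $\gamma$, and that $\delta$ is at most a sufficiently large power of $\epsilon$. Her theorem then gives

$$v=\Theta_\gamma\big(\min\{1,\sqrt{\epsilon s}\}\big). \tag{2}$$

Thus the admissible ratio grows like $\sqrt s$.

### Generalizing to Indefinite Inner Products

Another way is to change the estimator. Medians give high confidence with few hash functions [CCF02, LPT21]. However, a median is not bilinear, and it cannot be absorbed into the weights of a linear model.

We instead allow $Q$ to have negative eigenvalues. Two main uses of (1) are unaffected. First, a weight vector $w$ becomes the weight vector $QAw$ on the hashed features. Second, for a data matrix $Z\in\mathbb R^{n\times k}$, applying (1) to an orthonormal basis of its column space gives

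$$(1-\epsilon)Z^\top Z\preceq(AZ)^\top Q(AZ)\preceq(1+\epsilon)Z^\top Z .$$

### Main Results

Throughout, $\epsilon,\delta\in(0,1/2)$ and $\log$ is to base 2.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds. For all integers $a\ge2$ and $b,k,n\ge1$ and all $v\in(0,1]$, there are a fixed symmetric matrix $Q$ and a random $m\times n$ matrix $A$, with $s$ nonzero entries $\pm1/\sqrt s$ per column, such that (1) holds for each $X\in S_{k,v}$. The estimator is unbiased, and*

$$s\le C\,a^3b^2\log(a)\log(2b)\cdot\max\Big\{1,\frac{v^2}{\epsilon}\Big\}^{1/b},\qquad m\le k\Big(\frac k\delta\Big)^{4/a}\Big(\frac{(ab)^b}{\epsilon}\Big)^{Ca^{2b}}.$$

The parameter $a$ controls the dimension, and $b$ controls the sparsity. Two choices of $b$ are of particular interest.

**Corollary 1.2.** *Fix $\eta,\gamma\in(0,1)$, and let constants depend on them. Condition (1) can be met with either of the following.*

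1. *Sparsity $s=O(\max\{1,v^2/\epsilon\}^\eta)$ and dimension $m\le k(k/\delta)^\gamma\epsilon^{-O(1)}$, on $S_{k,v}$.*
2. *Sparsity $s=O(\log^2(1/\epsilon)\log\log(4/\epsilon))$ and dimension $m\le k(k/\delta)^\gamma$, on all of $S_{k,1}$, provided that $k/\delta\ge\exp(\epsilon^{-C_\gamma})$.*

Fix small $\epsilon$ and $\delta$, and let $k$ grow. In dimension $k^{1+\gamma}$, the optimal sparsity for the dot product is $\Theta(1/\epsilon)$, and part 2 reduces this exponentially. In the setting of (2), part 1 replaces $\sqrt s$ by any fixed power of $s$, once $\delta$ is a sufficiently large power of $\epsilon$.

The number of buckets is far above the optimal JL dimension. A second linear map removes the excess, at a cost that does not depend on the input.

**Corollary 1.3.** *Fix $\eta,\gamma\in(0,1)$. There are random linear maps $F_+,F_-:\mathbb R^n\to\mathbb R^{m'}$, with $m'=O(\epsilon^{-2}\log(1/\delta))$, such that for all unit vectors $x,y$,*

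$$\mathbb P\Big[\big|\langle F_+x,F_+y\rangle-\langle F_-x,F_-y\rangle-\langle x,y\rangle\big|\le\epsilon\Big]\ge1-\delta .$$

*After preprocessing, both maps can be applied to $x$ in $O(\epsilon^{-\eta}\|x\|_0+\delta^{-\gamma}\epsilon^{-O(1)})$ arithmetic operations.*

The construction also has a deterministic form.

**Theorem 1.4.** *For all integers $a\ge2$ and $b,n\ge1$, there are a matrix $A\in\mathbb R^{m\times n}$ with $s$ nonzero entries per column and a symmetric $Q$ such that every entry of $A^\top QA-I$ has absolute value at most $\epsilon$, where*

$$s\le C\,ab^2\log(a)\log(2b)\,\epsilon^{-1/b},\qquad m\le n^{1/a}\big((ab)^b/\epsilon\big)^{Ca^{2b}}.$$

It follows that $\|A^\top QAx-x\|_\infty\le\epsilon\|x\|_1$ for every $x$. This is a deterministic point-query sketch for turnstile streams that has $n^\gamma\,\mathrm{poly}(1/\epsilon)$ counters and changes $O(\epsilon^{-\eta})$ of them per update. The deterministic sketches of [GM07, NNW14] use less space, but change $\Omega(1/\epsilon)$ counters.

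Finally, we give three lower bounds.

**Theorem 1.5.** *Fix $m\ge2$ and $s$. Suppose that for arbitrarily large $n$, a pair $(A,Q)$ with $m$ rows and column sparsity $s$ satisfies (1) on $S_{2,1}$.*

1. *Let $A$ be drawn from the uniform or block sparse JL distribution, and let $Q$ be any function of $A$. If $s<(1-\epsilon)/\epsilon$, then $m\ge s/(2\delta)$.*
2. *Let $(A,Q)$ have any distribution with $Q\succeq0$ and $\sum_rQ_{rr}A_{rj}^2\le\Gamma$ for every column $j$. If $s\le1/(8\Gamma\epsilon)$, then $m\ge\epsilon/(2\delta)$.*
3. *Let $(A,Q)$ be a linear hashing scheme, as defined in Section 1.1. If $c=\lfloor\log(\epsilon/\delta)/\log m\rfloor\ge1$, then $s\ge c\,(\log(1/\epsilon)-1)$.*

By part 1, changing the estimator does not help standard sparse JL. By part 2, changing the hash functions does not help a positive semidefinite estimator with bounded $\Gamma$. Our schemes are linear hashing schemes, so part 3 shows that the sparsity in Corollary 1.2(2) is within roughly a square of optimal for its class, when $k=2$ and $\gamma$ is small.

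These results do not give a Euclidean embedding, and we leave open whether a positive semidefinite $Q$ with unbounded $\Gamma$ can match them. The polynomials in the dimension have large degree, so we make no claim of practical efficiency.

### 1.1 Preliminaries

In the **uniform** and **block sparse JL distributions** [KN14], the columns are i.i.d. Each has $s$ entries $\pm1/\sqrt s$ with independent uniform signs, and each row is used with probability $s/m$.

A **linear hashing scheme** consists of a finite abelian group, fixed homomorphisms $h_1,\dots,h_s$ defined on it, and a fixed matrix $Q$. Each coordinate $j$ independently receives a uniform group element $g_j$ and a uniform sign $\sigma_j$. The matrix $A$ has one block of rows for each $h_t$, indexed by its codomain. In that block, column $j$ has the entry $\sigma_j/\sqrt s$ in row $h_t(g_j)$ and is zero elsewhere.

We use four known results. For a real random variable $Y$, write $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$.

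**Thresholds** [PP24, Theorem 1.1]. There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite set, each of size at most $b$. Call $\mathcal G$ a cover if every member of $\mathcal F$ contains a member of $\mathcal G$. Suppose that every cover satisfies $\sum_{G\in\mathcal G}\rho^{|G|}>1/2$. Keep each element independently with probability $\min\{1,C_0\rho\log(2b)\}$. Then the kept set contains a member of $\mathcal F$ with probability at least $1/2$.

**Matrix Chernoff** [Tro12, Theorem 1.1]. Let $W_j$ be independent positive semidefinite $k\times k$ matrices with $\|W_j\|\le R$ and $\|\sum_j\mathbb EW_j\|\le\lambda$. For $t\ge\lambda$,

$$\mathbb P\Big[\Big\|\sum_jW_j\Big\|\ge t\Big]\le k\,(e\lambda/t)^{t/R}. \tag{3}$$

**Matrix moments** [CGT12, Theorem A.1, with symmetrization]. Let $Y_g$ be independent, centered, symmetric $k\times k$ matrices. For $r\ge2\ln(3k)$,

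$$\Big\|\,\big\|\sum_gY_g\big\|\,\Big\|_{L^r}\le C\sqrt r\,\Big\|\sum_g\mathbb EY_g^2\Big\|^{1/2}+Cr\,\Big\|\max_g\|Y_g\|\Big\|_{L^r}. \tag{4}$$

**Hypercontractivity** [O'D14, Theorem 9.21]. A quadratic polynomial $Y$ in independent signs satisfies $\|Y\|_{L^r}\le r\|Y\|_{L^2}$ for $r\ge2$. By Minkowski's inequality, the same bound holds for the Frobenius norm of a matrix of such polynomials.

### 1.2 Proof Techniques

When two coordinates collide in one of $s$ tables, the dot product incurs an error of $1/s$. We arrange for the other tables to cancel this error.

The case $b=2$ shows how. Give each coordinate a key that is an $a\times a$ matrix $\tau$ over a finite field. Use $2D$ hash functions, $\tau\mapsto u_l^\top\tau$ and $\tau\mapsto\tau w_l$ for $l\in[D]$. The $D^2$ further tables for the functions $\tau\mapsto u_l^\top\tau w_{l'}$ add nothing to the sparsity, because they are obtained by merging buckets. Our estimator is

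$$(\text{average over the }u\text{-tables})+(\text{average over the }w\text{-tables})-(\text{average over the merged tables}).$$

A coordinate paired with itself contributes $1+1-1=1$. A collision in one $u$-table contributes $1/D$ to the first average. It also causes $D$ collisions in merged tables, which contribute $1/D$ to the third. These cancel, and for generic vectors the remaining error is $O_a(1/D^2)$.

With tensors of order $b$ as keys, $bD$ tables give error of order $D^{-b}$. The main task is to prove this for *every* pair of distinct keys, with a constant that grows slowly enough to take $b=\log(1/\epsilon)$. We do this in Section 2. If too many terms survive the cancellation, they form a spread family, and every spread family contains enough linear constraints to force the two keys to be equal. Sections 3 and 4 pass from pairs of coordinates to subspaces, and Section 5 proves the lower bounds.

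Several ingredients have precedents. The alternating sum resembles the combination technique for sparse grids [GSZ92]. Partial evaluations with shared values appear in key distribution [BDHKVY92]. Our genericity condition is a weak form of maximal recoverability for tensor codes [GHKSWY17]. The use of spread families follows work on sunflowers [ALWZ21], and the split into heavy and light rows follows [CW13].

## 2 Bounding the Collision Kernel

Fix integers $a\ge2$ and $b,D\ge1$, and a prime $q$. Put

$$d=a^b,\qquad R_0=\lfloor b\log a\rfloor+1,\qquad \kappa=C_0\,a\,R_0\log(2b).$$

We choose vectors $w_{i,l}\in\mathbb F_q^a$ for $i\in[b]$ and $l\in[D]$. For $J\subseteq[b]$ and $t\in[D]^J$, write $w_t=\bigotimes_{i\in J}w_{i,t_i}$, and write $t_I$ for the restriction of $t$ to $I\subseteq J$.

Let $\Delta$ be a multilinear map with one argument in $\mathbb F_q^a$ for each $i\in J$. For $I\subseteq J$ and $u\in[D]^I$, let $\Delta|_u$ be the map obtained by substituting $w_{i,u_i}$ for argument $i$, for every $i\in I$. The equation $\Delta|_u=0$ means that this map vanishes identically in the remaining arguments.

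The space of keys, $\mathcal T\cong\mathbb F_q^d$, consists of the multilinear forms with arguments indexed by $[b]$. Define the **collision kernel** $P:\mathcal T\to\mathbb R$ by

$$P(\Delta)=\sum_{\emptyset\ne I\subseteq[b]}\frac{(-1)^{|I|+1}}{D^{|I|}}\sum_{u\in[D]^I}\mathbf 1[\Delta|_u=0]. \tag{5}$$

Then $P(0)=1$ and $P(-\Delta)=P(\Delta)$.

**Lemma 2.1.** *If $q\ge2d^3D^{bd}$, the vectors $w_{i,l}$ can be chosen so that $|P(\Delta)|\le(4\kappa/D)^b$ for every nonzero $\Delta\in\mathcal T$.*

### 2.1 Spread families span

Let $J\subseteq[b]$ be nonempty. Call a list $(t^y)_{y\in[a]^J}$ of tuples in $[D]^J$ **admissible** if $t_i^y=t_i^{y'}$ implies $y_i=y'_i$, for all $i,y,y'$. Call the vectors $w_{i,l}$ **generic** if, for every nonempty $J$ and every admissible list, the tensors $w_{t^y}$ form a basis of $(\mathbb F_q^a)^{\otimes J}$.

**Lemma 2.2.** *If $q\ge2d^3D^{bd}$, then independent uniform vectors $w_{i,l}$ are generic with probability at least $1/2$.*

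*Proof.* Fix an admissible list. The determinant of the tensors $w_{t^y}$ is a polynomial of degree at most $bd$ in the entries of the vectors. By admissibility, we can consistently set each $w_{i,t_i^y}$ equal to the standard basis vector $e_{y_i}$. This substitution gives the identity matrix, so the polynomial is nonzero.

By the Schwartz–Zippel lemma, the determinant vanishes with probability at most $bd/q$. There are at most $2^bD^{bd}$ lists in total, and $2^bbd\le d^3$. A union bound finishes the proof. ∎

Genericity can be checked by computing fewer than $q$ determinants of order at most $d$. From now on, we fix generic vectors.

Call a nonempty family $\mathcal F\subseteq[D]^J$ **spread** if

$$|\{t\in\mathcal F:t_K=u\}|\le\kappa^{-|K|}|\mathcal F|\qquad\text{for all }K\subseteq J\text{ and }u\in[D]^K.$$

**Lemma 2.3.** *If $J\ne\emptyset$ and $\mathcal F\subseteq[D]^J$ is spread, then $\{w_t:t\in\mathcal F\}$ spans $(\mathbb F_q^a)^{\otimes J}$.*

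*Proof.* Identify $t$ with the subset $\{(i,t_i):i\in J\}$ of $J\times[D]$. A set $G$ lies in at most $\kappa^{-|G|}|\mathcal F|$ members of $\mathcal F$. Hence every cover $\mathcal G$ satisfies $\sum_{G\in\mathcal G}\kappa^{-|G|}\ge1$.

By the threshold theorem, a random subset of density $C_0\log(2b)/\kappa=1/(aR_0)$ contains a member of $\mathcal F$ with probability at least $1/2$. The union of $R_0$ independent such subsets is a random subset of density at most $1/a$. Therefore a random subset of density $1/a$ contains no member with probability at most $2^{-R_0}<a^{-b}$.

Choose a uniformly random coloring $\varphi:J\times[D]\to[a]$. For each $y\in[a]^J$, the set

$$W_y=\{(i,l):\varphi(i,l)=y_i\}$$

contains each element independently with probability $1/a$. By a union bound over $y$, there is a coloring for which every $W_y$ contains some $t^y\in\mathcal F$.

If $t_i^y=t_i^{y'}=l$, then $y_i=\varphi(i,l)=y_i'$. Thus the list $(t^y)$ is admissible, and its tensors form a basis. ∎

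### 2.2 Counting the terms that survive

Let $\Delta$ be a multilinear map with arguments indexed by $J$, taking values in any vector space over $\mathbb F_q$. For $t\in[D]^J$, define the integer

$$\chi_\Delta(t)=\sum_{I\subseteq J}(-1)^{|I|}\,\mathbf 1[\Delta|_{t_I}=0].$$

The bound in the next lemma does not depend on $D$.

**Lemma 2.4.** *For every such $\Delta$, at most $(2\kappa)^{|J|}$ tuples $t\in[D]^J$ have $\chi_\Delta(t)\ne0$.*

*Proof.* We use induction on $|J|$. If $J=\emptyset$, there is only one tuple. Otherwise, let $\mathcal F=\{t:\chi_\Delta(t)\ne0\}$, and suppose that $|\mathcal F|>(2\kappa)^{|J|}$.

Fix a nonempty $K\subseteq J$ and $u\in[D]^K$. For $I\subseteq K$, let $\Delta_I$ denote $\Delta|_{u_I}$, viewed as a multilinear map in the arguments $J\setminus K$ whose values are multilinear maps in the arguments $K\setminus I$. Splitting each subset of $J$ into its parts inside and outside $K$ gives

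$$\chi_\Delta(u,t')=\sum_{I\subseteq K}(-1)^{|I|}\chi_{\Delta_I}(t')\qquad\text{for }t'\in[D]^{J\setminus K}.$$

If the left side is nonzero, then so is one of the $2^{|K|}$ terms on the right. The induction hypothesis therefore gives

$$|\{t\in\mathcal F:t_K=u\}|\le2^{|K|}(2\kappa)^{|J|-|K|}=\kappa^{-|K|}(2\kappa)^{|J|}<\kappa^{-|K|}|\mathcal F|.$$

So $\mathcal F$ is spread.

Each $t\in\mathcal F$ has $\Delta|_{t_I}=0$ for some $I$, and hence $\Delta|_t=0$. By Lemma 2.3, $\Delta$ vanishes on a spanning set of tensors, so $\Delta=0$. But then $\chi_\Delta(t)=\sum_{I\subseteq J}(-1)^{|I|}=0$ for every $t$. This contradicts $\mathcal F\ne\emptyset$. ∎

*Proof of Lemma 2.1.* For $\Delta\ne0$, the term $I=\emptyset$ of $\chi_\Delta$ is zero. Comparing with (5) gives

$$P(\Delta)=-D^{-b}\sum_{t\in[D]^b}\chi_\Delta(t).$$

Each summand has absolute value at most $2^b$. By Lemma 2.4, at most $(2\kappa)^b$ of them are nonzero. ∎

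### 2.3 Realizing the kernel with $bD$ tables

Let $B\ge1$ be an integer. Give coordinate $j$ a key $\tau_j\in\mathcal T$, a **bin** $g_j\in\mathbb Z_B$, and a sign $\sigma_j$. We use the $s=bD$ homomorphisms

$$h_{i,l}(g,\tau)=\big(g,\ \tau\text{ with }w_{i,l}\text{ substituted for argument }i\big),\qquad i\in[b],\ l\in[D],$$

and form $A$ as in Section 1.1. Its rows are indexed by quadruples $(i,l,g,\phi)$, where $\phi$ is a multilinear form in the arguments $[b]\setminus\{i\}$. Thus

$$m=sBq^{d/a}. \tag{6}$$

Let $Q$ be block diagonal, with one block for each triple $(i,l,g)$. The $(\phi,\phi')$ entry of that block is

$$s\sum_{\substack{\emptyset\ne I\subseteq[b]\\ \min I=i}}\frac{(-1)^{|I|+1}}{D^{|I|}}\sum_{u\in[D]^{I\setminus\{i\}}}\mathbf 1\big[\phi|_u=\phi'|_u\big]. \tag{7}$$

Summing over $i$ and $l$ produces each term of (5) exactly once. Hence

$$(A^\top QA)_{jj'}=\sigma_j\sigma_{j'}\,\mathbf 1[g_j=g_{j'}]\,P(\tau_j-\tau_{j'}). \tag{8}$$

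## 3 Bounding the Error Matrix

Let $x_1,\dots,x_n\in\mathbb R^k$ be the rows of $X$, written as column vectors. By (8), the error in (1) is

$$E=\sum_{j\ne j'}\sigma_j\sigma_{j'}\,\mathbf 1[g_j=g_{j'}]\,P(\tau_j-\tau_{j'})\,x_jx_{j'}^\top. \tag{9}$$

We bound this matrix for a general kernel.

**Lemma 3.1.** *Let $P:\mathcal T\to\mathbb R$ be any even function with $P(0)=1$ and $|P(\Delta)|\le\mu\le1$ for $\Delta\ne0$. Suppose that $q\ge7$, $q^d\ge k/\delta$ and $B=kq^3$. Choose all keys, bins and signs independently and uniformly. Then for each $X\in S_{k,v}$, with probability at least $1-\delta$,*

$$\|E\|\le18d^2\mu v^2+C_1d^3q^{-1/4},$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* Put $L=d+4\le3d$ and $z_j=\|x_j\|^2$. Then $z_j\le1$, $\sum_jz_j\le k$ and $\sum_jx_jx_j^\top\preceq I$. Call $j$ **heavy** if $z_j\ge1/q$, and **light** otherwise. There are at most $kq$ heavy indices.

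**Step 1: the bins and keys.** Let $S$ be the set of heavy indices that share a bin with another heavy index. Let $S'$ be the set of light indices that share a bin with a heavy index. Consider the following events.

- (i) No two heavy indices have both the same bin and the same key.
- (ii) Every bin contains at most $L$ heavy indices.
- (iii) In every bin, the sum of $z_j$ over the light indices is at most $L/q$.
- (iv) $\|\sum_{j\in S}x_jx_j^\top\|\le2Lv^2$.
- (v) $\|\sum_{j\in S'}x_jx_j^\top\|\le L/q$.

Event (i) fails with probability at most $(kq)^2/(Bq^d)=kq^{-d-1}$. Event (ii) fails with probability at most $B(kq/B)^L=kq^{3-2L}$.

For (iii), apply (3) to each bin in dimension one, with $R=1/q$, $\lambda=q^{-3}$ and $t=L/q$. Since $L>e$, the total failure probability is at most $Bq^{-2L}=kq^{3-2L}$.

For (iv), we may assume that a heavy index exists, so that $v^2\ge1/q$. Reveal the bins of the heavy indices in increasing order of index. Before revealing $g_j$, extend the set of previously revealed bins to a set of exactly $kq$ bins, and let $\xi_j$ indicate that $g_j$ lies in this set. Given the past, $\xi_j=1$ with probability exactly $q^{-2}$. Hence the $\xi_j$ are independent.

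Applying (3) with $R=v^2$, $\lambda=q^{-2}$ and $t=Lv^2$ shows that $\|\sum_j\xi_jx_jx_j^\top\|\le Lv^2$, except with probability $kq^{-L}$. Repeat this argument in decreasing order of index. Each member of $S$ has $\xi_j=1$ in at least one of the two orders, so (iv) fails with probability at most $2kq^{-L}$.

For (v), condition on the bins of the heavy indices. Light indices then belong to $S'$ independently, each with probability at most $q^{-2}$. By (3) with $R=1/q$, $\lambda=q^{-2}$ and $t=L/q$, the failure probability is at most $kq^{-L}$.

Altogether, the five events hold except with probability $6kq^{-d-1}\le6\delta/q$. Fix bins and keys for which they hold.

**Step 2: pairs of heavy indices.** These pairs contribute $X_S^\top NX_S$ to (9), where $X_S$ consists of the rows in $S$ and $N$ is block diagonal with one block per bin. By (i) and (ii), the blocks have order at most $L$ and entries of absolute value at most $\mu$. So $\|N\|\le L\mu$, and (iv) gives

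$$\|X_S^\top NX_S\|\le2L^2\mu v^2\le18d^2\mu v^2.$$

**Step 3: the other pairs.** Call two distinct indices *partners* if they share a bin and at least one is light. The rest of (9) is $E'=\sum_gY_g$, where

$$Y_g=\sum_{\substack{j<j'\\ \text{partners in bin }g}}\sigma_j\sigma_{j'}\,P(\tau_j-\tau_{j'})\big(x_jx_{j'}^\top+x_{j'}x_j^\top\big).$$

The matrices $Y_g$ depend on disjoint sets of signs. They are independent, centered and symmetric.

The products $\sigma_j\sigma_{j'}$ are orthonormal, and every square matrix $W$ satisfies $(W+W^\top)^2\preceq2(WW^\top+W^\top W)$. Since $|P|\le1$, it follows that

$$\sum_g\mathbb EY_g^2\preceq2\sum_j\Big(\sum_{j'\text{ a partner of }j}z_{j'}\Big)x_jx_j^\top.$$

Light partners contribute at most $L/q$ to the inner sum. Heavy partners contribute at most $L$, and only when $j\in S'$. By (v),

$$\Big\|\sum_g\mathbb EY_g^2\Big\|\le\frac{2L}q+\frac{2L^2}q\le\frac{4L^2}q.$$

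The sum of all $z_j$ in one bin is at most $2L$. Together with (iii), this gives $\mathbb E\|Y_g\|_F^2\le4\cdot2L\cdot L/q=8L^2/q$.

Take $r=4L\ln q$. Since $k\le q^d$, we have $r\ge\ln B$ and $r\ge2\ln(3k)$. Hypercontractivity gives

$$\Big\|\max_g\|Y_g\|\Big\|_{L^r}\le B^{1/r}\,r\sqrt{8L^2/q}=O(rL/\sqrt q).$$

By (4), the $L^r$ norm of $\|E'\|$ is $O(r^2L/\sqrt q)=O(d^3q^{-1/4})$. Markov's inequality now shows that $\|E'\|\le C_1d^3q^{-1/4}$, except with probability $e^{-r}\le\delta/q$.

The total failure probability is at most $7\delta/q\le\delta$. ∎

## 4 Proof of the Main Results from the Kernel Bound

*Proof of Theorem 1.1.* Set

$$D=\Big\lceil4\kappa\big(36d^2\max\{1,v^2/\epsilon\}\big)^{1/b}\Big\rceil,\qquad q_0=\Big\lceil\max\big\{2d^3D^{bd},\ (2C_1d^3/\epsilon)^4,\ (k/\delta)^{1/d}\big\}\Big\rceil.$$

Choose a prime $q\in[q_0,2q_0]$ and put $B=kq^3$. Use the scheme of Section 2.3, with independent uniform keys, bins and signs. By (8), $\mathbb E[A^\top QA]=I$, so the estimator is unbiased.

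By Lemma 2.1, the kernel satisfies the hypothesis of Lemma 3.1 with

$$\mu=\frac1{36d^2\max\{1,v^2/\epsilon\}}.$$

Both terms in the conclusion of Lemma 3.1 are then at most $\epsilon/2$. This proves (1).

Since $d^{2/b}=a^2$ and $\kappa=O(ab\log(a)\log(2b))$, the sparsity $s=bD$ has the stated bound. Also $D^b\le(ab)^{O(b)}/\epsilon$, and so

$$q\le(k/\delta)^{1/d}\big((ab)^b/\epsilon\big)^{O(d)}.$$

By (6), $m=skq^{3+d/a}$. The stated bound on $m$ follows because $3+d/a\le4d/a$. ∎

*Proof of Corollary 1.2.* Take $a=\lceil8/\gamma\rceil$. For part 1, take $b=\lceil1/\eta\rceil$.

For part 2, take $v=1$ and $b=\lceil\log(1/\epsilon)\rceil$, so that $\epsilon^{-1/b}\le2$. The last factor in the bound on $m$ is then at most $\exp(\epsilon^{-O_\gamma(1)})$. For a suitable $C_\gamma$, the hypothesis makes this at most $(k/\delta)^{\gamma/2}$. ∎

*Proof of Corollary 1.3.* Apply Theorem 1.1 with error $\epsilon/4$, failure probability $\delta/5$, and

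$$k=2,\qquad v=1,\qquad a=\lceil8/\gamma\rceil,\qquad b=\lceil1/\eta\rceil\ge2.$$

For $X=[x,y]/\sqrt2$, it gives $|(Ax)^\top Q(Ay)-\langle x,y\rangle|\le\epsilon/2$, except with probability $\delta/5$.

Separate the terms of (5) and (7) by the parity of $|I|$, writing $P=P_+-P_-$ and $Q=Q_+-Q_-$. Each indicator in (7) is the Gram matrix of a family of standard basis vectors, so $Q_\pm\succeq0$. Identity (8) holds for both pairs $(Q_\pm,P_\pm)$. Moreover $0\le P_\pm\le P_\pm(0)$ and $1\le P_\pm(0)\le2^b$.

Apply Lemma 3.1 to $P_\pm/P_\pm(0)$ with $\mu=1$. Except with total probability $2\delta/5$, both norms $\|Q_\pm^{1/2}AX\|$ are $O_{a,b}(1)$.

Let $F_\pm=G_\pm Q_\pm^{1/2}A$, where $G_\pm$ are independent $m'\times m$ matrices with i.i.d. $N(0,1/m')$ entries. By the Gaussian JL lemma and polarization, a suitable $m'=O_{a,b}(\epsilon^{-2}\log(1/\delta))$ preserves each of the two inner products to within $\epsilon/4$. Each of these two events fails with probability at most $\delta/5$. This proves the accuracy claim.

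Computing $Ax$ takes $O(s\|x\|_0+m)$ operations. Applying the precomputed matrices $G_\pm Q_\pm^{1/2}$ takes $O(mm')\le\delta^{-\gamma}\epsilon^{-O(1)}$ more. ∎

*Proof of Theorem 1.4.* Take $D=\lceil4\kappa\epsilon^{-1/b}\rceil$, and let $q$ be the least prime that is at least $\max\{2d^3D^{bd},n^{1/d}\}$. Use $B=1$, set every sign to $+1$, and give the $n$ coordinates distinct keys. The entrywise bound follows from (8) and Lemma 2.1. The bounds on $s=bD$ and $m=sq^{d/a}$ follow as above. ∎

## 5 Lower Bounds

*Proof of Theorem 1.5.* Write $G=A^\top QA$, and let $A_j$ be column $j$ of $A$. Call a pair $j\ne j'$ **good** if $|G_{jj}-1|$, $|G_{j'j'}-1|$ and $|G_{jj'}|$ are all at most $\epsilon$, and **bad** otherwise. By (1) with $X=[e_j,e_{j'}]$, each pair is bad with probability at most $\delta$.

**Part 1.** Suppose that $G_{jj}\ge1-\epsilon$, and put $f=QA_j$. Since $\langle f,A_j\rangle\ge1-\epsilon$ and $\|A_j\|_1=\sqrt s$, some row $r$ has $|f_r|\ge(1-\epsilon)/\sqrt s$.

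A fresh sparse JL column $A'$ uses row $r$ with probability $s/m$. Given its support and its other signs, at least one of the two signs in row $r$ makes

$$|\langle f,A'\rangle|\ge(1-\epsilon)/s>\epsilon.$$

Thus $|\langle f,A'\rangle|>\epsilon$ with probability at least $s/(2m)$.

Columns take finitely many values. Their empirical distribution therefore converges to their true distribution in expected total variation as $n\to\infty$. This comparison holds for all $f$ simultaneously. If instead $G_{jj}<1-\epsilon$, then every pair containing $j$ is bad. Hence the expected fraction of bad pairs is at least $s/(2m)-o(1)$, which gives $\delta\ge s/(2m)$.

**Part 2.** We adapt the heavy-coordinate argument of [NN13b]. Put $u_r=Q^{1/2}e_r$ and $y_j=Q^{1/2}A_j$. If $G_{jj}\ge1-\epsilon$, then Cauchy–Schwarz gives

$$\frac12\le\|y_j\|^2=\sum_rA_{rj}\langle u_r,y_j\rangle\le\sqrt{s\Gamma}\,\max_{r:\,u_r\ne0}\frac{|\langle u_r,y_j\rangle|}{\|u_r\|}.$$

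So $y_j$ has inner product at least $\sqrt{2\epsilon}$ with one of the at most $2m$ unit vectors $\pm u_r/\|u_r\|$. Assign $j$ to such a vector.

Suppose that $T\ge2$ indices are assigned to the same vector and that all their pairs are good. Summing over these indices,

$$2\epsilon T^2\le\Big\|\sum_jy_j\Big\|^2\le T+\epsilon T^2,$$

so $T\le1/\epsilon$. The graph of bad pairs therefore has no independent set larger than $2m/\epsilon$. By Turán's theorem, its edge density is at least $\epsilon/(2m)-o(1)$. Hence $\delta\ge\epsilon/(2m)$.

**Part 3.** Let $\mathcal H$ be the group of the scheme. There is a value of $g_1$ conditional on which the pair $(1,2)$ is bad with probability at most $\delta$. Fix that value, and let $f(\Delta)$ be the value of $\sigma_1\sigma_2G_{12}$ when $g_2=g_1+\Delta$. Then:

- $f(\Delta)=\sum_{t=1}^sf_t(h_t(\Delta))$ for some real functions $f_t$;
- $f(0)=G_{11}\ge1-\epsilon$;
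- $|f|>\epsilon$ on at most a $\delta$ fraction of $\mathcal H$.

Divide the hash functions into $\ell=\lceil s/c\rceil$ groups of at most $c$. Choose $\Delta_1,\dots,\Delta_\ell$ independently, with $\Delta_i$ uniform in the common kernel of group $i$. Taking a difference along $\Delta_i$ annihilates every term $f_t\circ h_t$ in that group. Therefore

$$\sum_{I\subseteq[\ell]}(-1)^{|I|}f\Big(\sum_{i\in I}\Delta_i\Big)=0. \tag{10}$$

Each common kernel has index at most $m^c$. For nonempty $I$, the sum $\sum_{i\in I}\Delta_i$ thus takes each value with probability at most $m^c/|\mathcal H|$. The corresponding term of (10) exceeds $\epsilon$ in absolute value with probability at most $m^c\delta\le\epsilon$.

Suppose that $2^\ell<1/\epsilon$. Then with positive probability, no term with $I\ne\emptyset$ exceeds $\epsilon$ in absolute value. In that case (10) gives $f(0)\le(2^\ell-1)\epsilon<1-\epsilon$, a contradiction. Hence $\lceil s/c\rceil\ge\log(1/\epsilon)$, which proves the claim. ∎

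## References

- [ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- [BDHKVY92] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, M. Yung. Perfectly-secure key distribution for dynamic conferences. CRYPTO 1992.
- [CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
- [CGT12] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 2012.
- [Coh16] M. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. SODA 2016.
- [CW13] K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.
- [FKL18] C. Freksen, L. Kamma, K. G. Larsen. Fully understanding the hashing trick. NeurIPS 2018.
- [GHKSWY17] P. Gopalan, G. Hu, S. Kopparty, S. Saraf, C. Wang, S. Yekhanin. Maximally recoverable codes for grid-like topologies. SODA 2017.
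- [GM07] S. Ganguly, A. Majumder. CR-precis: a deterministic summary structure for update data streams. ESCAPE 2007.
- [GSZ92] M. Griebel, M. Schneider, C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 1992.
- [Hei26] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
- [HKLNS23] M. M. Høgsgaard, L. Kamma, K. G. Larsen, J. Nelson, C. Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165, 2023.
- [Jag19] M. Jagadeesan. Understanding sparse JL for feature hashing. NeurIPS 2019.
- [KN14] D. Kane, J. Nelson. Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM*, 2014.
- [LL22] Y. Li, M. Liu. Lower bounds for sparse oblivious subspace embeddings. PODS 2022.
- [LPT21] K. G. Larsen, R. Pagh, J. Tětek. CountSketches, feature hashing and the median of three. ICML 2021.
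- [NN13a] J. Nelson, H. Nguyễn. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013.
- [NN13b] J. Nelson, H. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. STOC 2013.
- [NN14] J. Nelson, H. Nguyễn. Lower bounds for oblivious subspace embeddings. ICALP 2014.
- [NNW14] J. Nelson, H. Nguyễn, D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 2014.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [PP24] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 2024.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- [WDLSA09] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. ICML 2009.
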